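# Weak Convergence of Dynamical Equilibrium Systems beyond Demipositivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized dynamical equilibrium system used by Chbani, Mazgouri and Riahi to solve bilevel Ky Fan minimax inequalities for two monotone bifunctions in a Hilbert space. We keep their constraint qualification, impose their Fitzpatrick condition at one solution only, and ask only that the penalization be locally integrable and tend to infinity in the mean. Every trajectory then converges weakly in average to a solution. It converges weakly if the limit flow, generated by the upper-level bifunction on the constraint set, converges strongly from the points of an explicit set. Demipositivity is the case in which these points are at rest. When the limit flow has relatively compact orbits and the Cauchy problem is solvable, all trajectories converge weakly if and only if this flow has no nonconstant periodic orbit. For general nonautonomous systems under the Brézis-Haraux integrability condition, we upgrade ergodic convergence to weak convergence whenever the limit flow converges strongly. An example shows that a demipositive limit is not sufficient in that setting.

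**Keywords:** Bilevel Ky Fan minimax inequality, penalization, weak convergence, demipositivity, equilibrium Brézis-Haraux transform, periodic orbit.

**Mathematics Subject Classification:** 34G25, 34D05, 47H05, 47H20.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f,g\colon K\times K\to\mathbb R$ are monotone bifunctions satisfying the conditions (H$_1$)–(H$_4$) of Section 2. We write $S_f=\{x\in K: f(x,y)\ge0\ \forall y\in K\}$ and consider the bilevel problem

$$\text{(BFMI)}\qquad \text{find }\bar x\in S_f\text{ such that }g(\bar x,y)\ge0\quad\forall y\in S_f. \tag{1}$$

Its solution set $S$ is assumed nonempty. Chbani, Mazgouri and Riahi [16] proposed to reach $S$ along the trajectories of

$$\text{(EDES)}\qquad \beta(t)f(x(t),y)+g(x(t),y)+\langle\dot x(t),y-x(t)\rangle\ge0\quad\forall y\in K, \tag{2}$$

where $\beta>0$. This is an instance of the nonautonomous system

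$$\text{(NDFMI)}\qquad \Gamma_t(x(t),y)+\langle\dot x(t),y-x(t)\rangle\ge0\quad\forall y\in K. \tag{3}$$

Their analysis uses the equilibrium Brézis-Haraux transform $\mathcal G_f(u,q)=\sup_{y\in K}\{\langle q,y-u\rangle+f(y,u)\}$ and the following condition at a point $u\in S_f$:

$$(\mathcal C_u)\qquad \int_0^{+\infty}\beta(t)\,\mathcal G_f\Big(u,\frac q{\beta(t)}\Big)dt<+\infty\quad\forall q\in N_{S_f}(u). \tag{4}$$

They obtain weak ergodic convergence for (2) when $(\mathcal C_u)$ holds at every $u\in S_f$ [16, Theorem 4.6], and for (3) under an analogous condition [16, Theorem 4.4]. Their weak convergence theorem [16, Theorem 4.11] concerns (2) and assumes that:

- $(\mathcal C_u)$ holds at every $u\in S$;
- $\beta$ is absolutely continuous, $\beta(t)\to+\infty$ and $\dot\beta\in L^2(0,+\infty)$;
- the operator $A^f$ associated with $f$ is bounded on bounded sets;
- $g$ is demipositive on $S_f$.

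Two basic situations are left out. First, $\dot\beta\in L^2$ gives $\beta(t)=O(\sqrt t)$. For the penalty $\frac12d(\cdot,S_f)^2$ on $H$, however, (4) with a nonzero normal means $\int_0^\infty dt/\beta<+\infty$. Second, demipositivity fails for an upper-level saddle function as simple as $\frac12\xi^2+\xi\lambda$.

Condition (4) goes back to Attouch and Czarnecki [6]. They proved weak convergence when both levels are convex minimization problems and either $0\le\dot\beta\le k\beta$ or an inf-compactness assumption holds. Attouch, Cabot and Czarnecki [5] proved ergodic convergence for general monotone families, and weak convergence for subgradient systems, extending an argument of Baillon and Cominetti [7]. More recently, weak convergence has been obtained for diagonal dynamics with a convex upper-level objective and power-law parameters [11, 13]. For two general monotone levels, [12] proves weak convergence of the averages of a second-order system, testing the normals at all solutions. The inertial proximal scheme of [8] converges weakly without demipositivity, but it uses implicit steps bounded away from zero.

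We improve each of the four hypotheses above, under the constraint qualification of [16]. Suppose that $(\mathcal C_u)$ holds at **one** point $u\in S$, and that $\beta$ is locally integrable with $\int_t^{t+\delta}\beta\to+\infty$ for every $\delta>0$. Theorem 4.5 gives weak convergence in average. Our main result, Theorem 4.6, gives weak convergence under a condition on the *limit flow*, which is the flow of $g$ on $S_f$. The condition holds if $g$ is demipositive on $S_f$, and also if the limit flow converges strongly. No further assumption is made on $\beta$ or $A^f$. Theorem 4.8 shows that the condition is necessary and sufficient when the limit flow has relatively compact orbits and the Cauchy problem for (2) is solvable.

For the general system (3), only ergodic convergence is proved in [16]. Theorem 4.1 upgrades it to weak convergence when the limit flow converges strongly. Example 4.2 shows that demipositivity of the limit does not suffice there.

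Convergence is usually transferred from a limit system by proving that trajectories shadow its orbits in norm, see [2]. Condition (4) is not uniform in $q$, and we use no such estimate. We work instead with weak limits of time translates of the trajectory. These satisfy an inequality that can be paired with any orbit of the limit flow. One-sided estimates then replace the bound on $\dot x$ used by Bruck [15] and in [16].

Section 2 fixes the assumptions and Section 3 studies weak limit curves. The convergence theorems are proved in Section 4 and applied in Section 5.

## 2. Preliminaries and the limit flow

### 2.1. Monotone bifunctions

The standard conditions on a bifunction $f\colon K\times K\to\mathbb R$ are:

(H$_1$) $f(x,x)=0$ for all $x\in K$;

(H$_2$) $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;

(H$_3$) $f(\cdot,y)$ is upper semicontinuous on segments, for all $y\in K$;

(H$_4$) $f(x,\cdot)$ is convex and lower semicontinuous, for all $x\in K$.

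For $x\in K$, put $A^f(x)=\{w\in H: f(x,y)\ge\langle w,y-x\rangle\ \forall y\in K\}$. We use three consequences of (H$_1$)–(H$_4$), see [10] and [16, Section 2].

- **(F1)** (Minty's lemma) $S_f=\{x\in K: f(y,x)\le0\ \forall y\in K\}$. This set is closed and convex.
- **(F2)** For each $z\in K$, $f(\cdot,z)$ is bounded above on bounded sets. Indeed $f(\cdot,z)\le-f(z,\cdot)$, and $f(z,\cdot)$ has a continuous affine minorant.
- **(F3)** $A^f$ is maximal monotone and its domain is dense in $K$. For the density, note that $z_\lambda=(I+\lambda A^f)^{-1}z$ satisfies $\|z_\lambda-z\|^2\le-\lambda f(z,z_\lambda)$ for $z\in K$.

A maximal monotone operator $M$ generates a semigroup $T(t)$ of nonexpansive maps on $\overline{\operatorname{dom}M}$, whose fixed points are the zeros of $M$. For $\xi\in\operatorname{dom}M$, the orbit $z(t)=T(t)\xi$ is Lipschitz and satisfies $-\dot z\in Mz$ almost everywhere [14, Chapter III].

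A *solution* of (2) or (3) is a locally absolutely continuous curve in $K$ such that, for almost every $t$, the inequality holds for all $y\in K$. It is defined on a half-line $[t_0,+\infty)$, and we take $t_0=0$ unless stated otherwise. As in [5, 6], we do not study existence. It is classical, for instance, when $K=H$, $\beta$ is locally integrable, and $A^f,A^g$ are Lipschitz maps.

### 2.2. Assumptions on (EDES)

In all statements about (2), $f$ and $g$ satisfy (H$_1$)–(H$_4$), $S\neq\emptyset$, and $\beta$ is positive and locally integrable. We write $C=S_f$. We keep the qualification of [16, Section 2.1]: $\operatorname{dom}A^g=K$, and $\mathbb R_+(K-C)$ is a closed linear subspace.

Let $M$ be the maximal monotone operator associated with the restriction of $g$ to $C\times C$. By the Attouch–Brézis sum rule [4],

$$M(z)=A^g(z)+N_C(z)\ne\emptyset\quad\forall z\in C,\qquad M^{-1}(0)=S. \tag{5}$$

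The semigroup generated by $M$ on $C$ is the *limit flow*. Our condition on the penalization is

$$(\mathcal P)\qquad \lim_{t\to+\infty}\int_t^{t+\delta}\beta(s)\,ds=+\infty\quad\forall\delta>0 .$$

**Remark 2.1.** Condition $(\mathcal P)$ holds if $\beta(t)\to+\infty$. It also follows from $(\mathcal C_u)$ as soon as $\mathcal G_f(u,q)>0$ for some $q\in N_C(u)$. Indeed, $\mathcal G_f(u,\cdot)$ is convex and vanishes at $0$, so $\beta\,\mathcal G_f(u,\lambda q/\beta)\ge\lambda\,\mathcal G_f(u,q)$ whenever $\beta\le\lambda$. Hence each set $\{\beta\le\lambda\}$ has finite measure.

For $u\in S$, define

$$Z_u=\{y\in C:\ \exists\,(y_n)\subset K\text{ with }y_n\rightharpoonup y\text{ and }g(y_n,u)\to0\}.$$

The bifunction $g$ is *demipositive* on $C$ if $Z_u\subset S$ for every $u\in S$ [16, Definition 4.8]. The notion is due to Bruck [15] for operators. Since the points of $S$ are at rest for the limit flow, demipositivity implies

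$$(\mathcal L_u)\qquad\text{every orbit of the limit flow starting in $Z_u$ converges strongly.}$$

## 3. Weak limit curves

In this section $x\colon\mathbb R_+\to H$ is locally absolutely continuous, and $h_z(t)=\frac12\|x(t)-z\|^2$. We often use the identity

$$\langle x(t),z\rangle=h_0(t)-h_z(t)+\tfrac12\|z\|^2. \tag{6}$$

Let $\mathcal E$ be the class of locally integrable functions $\rho\ge0$ such that $\int_t^{t+1}\rho\to0$ as $t\to+\infty$.

**Lemma 3.1.** *Suppose that $h_0$ has a finite limit. Let $D\subset H$, and let $P$ be the orthogonal projection onto its closed linear span. Suppose that for each $z\in D$ there are $L_z\ge0$ and $\rho_z\in\mathcal E$ with $\dot h_z\le L_z+\rho_z$ a.e. Then, for $z\in D$ and $R>0$,*

$$\liminf_{t\to+\infty}\ \inf_{-R\le s\le s'\le R}\big\{\langle x(t+s')-x(t+s),z\rangle+L_z(s'-s)\big\}\ge0. \tag{7}$$

*Every sequence $t_n\to+\infty$ has a subsequence along which $Px(t_n+s)\rightharpoonup y(s)$ for every $s\in\mathbb R$. The function $s\mapsto\langle y(s),z\rangle+L_zs$ is nondecreasing for each $z\in D$.*

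**Proof.** By (6), the function

$$s\mapsto\langle x(t+s),z\rangle+L_zs+\int_t^{t+s}\rho_z-\big(h_0(t+s)-h_0(t)\big)$$

is nondecreasing. Its last two terms tend to $0$ as $t\to+\infty$, locally uniformly in $s$. This proves (7).

The range of $Px$ is separable, so it lies in the closed span of a countable set $D_0\subset D$. By Helly's theorem and a diagonal extraction, we may assume that $\langle x(t_n+s),z\rangle$ converges for all $z\in D_0$ and all $s$. The bounded sequence $Px(t_n+s)$ then converges weakly. The last assertion follows from (7). □

**Definition 3.2.** Let $M$ be any maximal monotone operator with $M^{-1}(0)\ne\emptyset$. We say that $x$ *follows* $M$ if:

(i) $h_v$ has a finite limit for every $v\in M^{-1}(0)$;

(ii) for every $(z,w)\in M$ there is $\rho\in\mathcal E$ such that $\dot h_z+\langle w,x-z\rangle\le\rho$ a.e.

Property (ii) is an asymptotic form of Bénilan's notion of integral solution [9]. The next lemma is the key step. It needs no compactness of $x$.

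**Lemma 3.3.** *Let $x$ follow $M$, let $t_n\to+\infty$, and suppose that $x(t_n+s)\rightharpoonup y(s)$ for a.e. $s\in\mathbb R$. Then the following holds for a.e. $s_0$: if $y(s_0)\in\overline{\operatorname{dom}M}$ and the orbit $T(\cdot)y(s_0)$ converges strongly, then $y(s_0)\in M^{-1}(0)$.*

**Proof.** After a translation, $0\in M^{-1}(0)$. The curve $y$ is bounded, and it is strongly measurable by Pettis' theorem. Integrate (ii) over $[t_n+s,t_n+s']$, where $s<s'$ are points of weak convergence. By (6) and the convergence of $h_0$, we obtain in the limit

$$\langle y(s')-y(s),z\rangle\ge\int_s^{s'}\langle w,y(r)-z\rangle\,dr\qquad\forall(z,w)\in M.$$

The Lipschitz curve $y_\delta(s)=\frac1\delta\int_s^{s+\delta}y$ therefore satisfies, for a.e. $s$,

$$\langle\dot y_\delta(s),z\rangle\ge\langle w,y_\delta(s)-z\rangle\qquad\forall(z,w)\in M. \tag{8}$$

Fix $s_0\in\mathbb R$ and $\xi\in\operatorname{dom}M$, and put $z(s)=T(s-s_0)\xi$. Applying (8) to $(z(s),-\dot z(s))$ shows that

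$$s\mapsto\langle y_\delta(s),z(s)\rangle-\tfrac12\|z(s)\|^2\quad\text{is nondecreasing on }[s_0,+\infty). \tag{9}$$

By nonexpansiveness, (9) extends to every $\xi\in\overline{\operatorname{dom}M}$.

Suppose that $z(s)\to v$ strongly. Then $v\in M^{-1}(0)$, so $\langle x(t),v\rangle$ converges by (i) and (6). Hence $\langle y_\delta(s),v\rangle$ does not depend on $s$. Letting $s\to+\infty$ in (9) gives

$$\langle y_\delta(s_0),v\rangle-\tfrac12\|v\|^2\ge\langle y_\delta(s_0),\xi\rangle-\tfrac12\|\xi\|^2,$$

that is, $\|y_\delta(s_0)-v\|\le\|y_\delta(s_0)-\xi\|$. Now let $s_0$ be a Lebesgue point of $y$, take $\xi=y(s_0)$, and let $\delta\to0$. We find $y(s_0)=v$. □

**Proposition 3.4.** *Let $x$ follow $M$, with $0\in M^{-1}(0)$. Let $P$ be the orthogonal projection onto the closed span of $\operatorname{dom}M$.*

(1) *There is $\bar x\in M^{-1}(0)$ such that*

$$\frac1R\int_t^{t+R}x(s)\,ds\rightharpoonup\bar x\quad\text{as }R\to+\infty,\text{ uniformly in }t\ge0. \tag{10}$$

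(2) *Suppose that every sequence $t_n\to+\infty$ has a subsequence along which, for a.e. $s$, $x(t_n+s)$ converges weakly to a point of $\overline{\operatorname{dom}M}$ whose orbit converges strongly. Then $Px(t)\rightharpoonup\bar x$.*

**Proof.** (1) This is the Opial–Passty argument [18, 19]. Let $c$ be a weak cluster point of the means over intervals $[t_n,t_n+R_n]$, where $R_n\to+\infty$. Integrating (ii) gives $\langle w,c-z\rangle\le0$ for all $(z,w)\in M$. By maximality, $c\in M^{-1}(0)$. Moreover,

$$\langle c,v\rangle=\lim_{t\to+\infty}\langle x(t),v\rangle\qquad\forall v\in M^{-1}(0). \tag{11}$$

At most one point $c\in M^{-1}(0)$ satisfies (11). This proves (10).

(2) By (ii), Lemma 3.1 applies with $D=\operatorname{dom}M$. Given $t_n\to+\infty$, take a subsequence satisfying both the hypothesis and the conclusion of Lemma 3.1. Then $x(t_n+s)\rightharpoonup y(s)$ for a.e. $s$, and Lemma 3.3 gives $y(s)\in M^{-1}(0)$ a.e. These points satisfy (11), so $y(s)=\bar x$ a.e.

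Since $\langle y(s),z\rangle+L_zs$ is nondecreasing on all of $\mathbb R$, we get $\langle y(0)-\bar x,z\rangle=0$ for every $z\in D$. Thus $y(0)=\bar x$, that is, $Px(t_n)\rightharpoonup\bar x$ along the subsequence. The claim follows. □

## 4. Asymptotic behavior of the trajectories

### 4.1. The general nonautonomous system

The hypothesis of [16, Theorem 4.4] is

$$\int_0^{+\infty}\mathcal G_{\Gamma_t}(z,w)\,dt<+\infty\qquad\forall(z,w)\in A^{\Gamma_\infty}. \tag{12}$$

It implies the integral assumptions of the following theorem.

**Theorem 4.1.** *Let $\Gamma_t$ $(t\ge0)$ and $\Gamma_\infty$ satisfy* (H$_1$)–(H$_4$) *on $K$, with $S_{\Gamma_\infty}\ne\emptyset$. Suppose that, for every $(z,w)\in A^{\Gamma_\infty}$, the function $t\mapsto\mathcal G_{\Gamma_t}(z,w)$ belongs to $\mathcal E$, and that it is integrable when $w=0$. Then every solution $x$ of* (3) *satisfies* (10) *for some $\bar x\in S_{\Gamma_\infty}$. If every orbit of the semigroup generated by $A^{\Gamma_\infty}$ converges strongly, then $x(t)\rightharpoonup\bar x$.*

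**Proof.** We may assume that $0\in S_{\Gamma_\infty}$. For $(z,w)\in A^{\Gamma_\infty}$, inequality (3) gives

$$\dot h_z+\langle w,x-z\rangle\le\Gamma_t(x,z)+\langle w,x-z\rangle\le\mathcal G_{\Gamma_t}(z,w).$$

So $x$ follows $A^{\Gamma_\infty}$. By (F3), the closure of the domain of this operator is $K$, and hence $Px=x$. Lemma 3.1 provides the subsequences required in Proposition 3.4(2), and that proposition gives both conclusions. □

Strong convergence of the semigroup cannot be replaced by weak convergence, nor by demipositivity of $\Gamma_\infty$.

**Example 4.2.** Let $H=L^2(\mathbb R)\times\ell^2$ and $d(\xi)=(1+\xi^2)^{-1}$. For large $R$, put

$$K=\{(v,\zeta):\|v\|_{L^1}+\|v\|_{H^1}+\|\zeta\|_{\ell^1}\le R\},\qquad A(v,\zeta)=(v'+dv,0).$$

The set $K$ is closed, convex and bounded. The bifunction $\Gamma_\infty(x,y)=\langle Ax,y-x\rangle$ satisfies (H$_1$)–(H$_4$), and its solutions are the points $(0,\zeta)\in K$. For each solution $u$ we have $\Gamma_\infty((v,\zeta),u)=-\int dv^2$. So $\Gamma_\infty$ is demipositive, and its semigroup converges weakly by Bruck's theorem [15].

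Let $\phi\ne0$ be smooth and supported in $[0,1]$. Define

$$v_s(\xi)=e^{\arctan\xi}\phi(\xi-s),\quad c=1+\sup_s\|v_s\|^2,\quad r_s=(c-\|v_s\|^2)^{1/2},\quad \kappa_s=r_s^{-2}\int dv_s^2 .$$

Then $\partial_sv_s+v_s'=dv_s$ and $\partial_sr_s=-\kappa_sr_s$. With $(e_n)$ the canonical basis of $\ell^2$, set

$$A_{n,s}(v,\zeta)=A(v,\zeta)+\zeta_n\,(-2dv_s/r_s,\ \kappa_se_n).$$

This linear operator is monotone, because its quadratic form is $\int d\,(v-\zeta_nv_s/r_s)^2$. The curve $X_n(s)=(v_s,r_se_n)$ solves $\dot X_n+A_{n,s}X_n=0$. The vectors $a_n=X_n(n)$ and $b_n=X_{n+1}(-n-1)$ are orthogonal and have norm $\sqrt c$.

Define $A_t$ by running the following two stages for $n=1,2,\dots$ in turn:

- $A_{n,s}$, as $s$ runs through $[-n,n]$;
- for a time $2^{-n}$, the skew operator $x\mapsto\pi2^{n-1}c^{-1}(\langle x,b_n\rangle a_n-\langle x,a_n\rangle b_n)$, which rotates $a_n$ to $b_n$.

The arcs $X_n$ and the connecting quarter circles form a solution of $\dot x+A_tx=0$, which stays in $K$ if $R$ is large. It solves (3) for $\Gamma_t(x,y)=\langle A_tx,y-x\rangle$.

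We check (12). For $z=(v,\zeta)\in K$ and $w\in A^{\Gamma_\infty}(z)$, monotonicity of $A_t$ gives

$$\mathcal G_{\Gamma_t}(z,w)\le\operatorname{diam}(K)\,\|A_tz-Az\|.$$

The function $s\mapsto\|dv_s\|+\kappa_s$ is integrable on $\mathbb R$. Hence $\int_0^\infty\|A_tz-Az\|\,dt$ is at most a constant times

$$\sum_n\big(|\zeta_n|+2^{-n}\|Az\|+|\langle z,a_n\rangle|+|\langle z,b_n\rangle|\big).$$

This sum is finite because $v\in L^1$ and $\zeta\in\ell^1$. So (12) holds. Yet the solution passes through $X_n(0)\rightharpoonup(v_0,0)\neq0$ and through $a_n\rightharpoonup0$, so it has no weak limit. □

### 4.2. Weak ergodic convergence for (EDES)

For the rest of Section 4, $u\in S$ satisfies $(\mathcal C_u)$, and in the proofs we translate so that $u=0$. For a solution $x$ of (2) and $q\in N_C(0)$, put

$$e(t)=-f(x(t),0)\ge0,\qquad \mu_q(t)=\beta(t)\,\mathcal G_f(0,q/\beta(t)).$$

Each $\mu_q$ is nonnegative and integrable. The definition of $\mathcal G_f$ gives

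$$\langle q,x(t)\rangle\le b\,e(t)+b\,\mathcal G_f(0,q/b)\qquad\forall b>0. \tag{13}$$

By (5), we can fix $p\in N_C(0)$ with $-p\in A^g(0)$.

**Lemma 4.3.** *Let $x$ solve* (2) *on $[t_0,+\infty)$.*

(1) *There is a function $r$ with $\beta e\le r$ a.e. and $\int_{t_0}^\infty r\le\|x(t_0)\|^2+\int_{t_0}^\infty\mu_{2p}$.*

(2) *The function $\langle q,x\rangle^+$ is integrable for every $q\in N_C(0)$, and $|g(x,0)|$ has an integrable majorant.*

(3) *The function $h_v$ has a finite limit for every $v\in S$.*

**Proof.** Use (2) with $y=0$, monotonicity of $g$, and (13) with $b=\beta(t)$ and $q=2p$. This gives

$$\dot h_0\le-\beta e+g(x,0),\qquad g(x,0)\le\langle p,x\rangle\le\tfrac12(\beta e+\mu_{2p}).$$

So $r=\mu_{2p}-2\dot h_0$ satisfies (1), and $\dot h_0$ is integrable. Assertion (2) follows from $\langle q,x\rangle\le r+\mu_q$ and $\dot h_0\le g(x,0)\le\frac12(r+\mu_{2p})$.

Let $v\in S$, and choose $p_v\in N_C(v)$ with $-p_v\in A^g(v)$. Then

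$$0\le\langle p_v,v\rangle\le g(v,0)\le-g(0,v)\le0 .$$

Hence $\langle p_v,v\rangle=0$, and therefore $p_v\in N_C(0)$. Since $f(x,v)\le0$, we have

$$\dot h_v\le g(x,v)\le\langle p_v,x-v\rangle=\langle p_v,x\rangle.$$

By (2), the positive part of $\dot h_v$ is integrable, so $h_v$ converges. □

Condition $(\mathcal C_u)$ involves only the normals at $u$, so it does not describe $C$ away from $u$. Feasibility of the limit curves needs a separate argument.

**Lemma 4.4.** *Assume $(\mathcal P)$. Every sequence $t_n\to+\infty$ has a subsequence along which, for a.e. $s\in\mathbb R$, $x(t_n+s)$ converges weakly to a point of $Z_u$.*

**Proof.** For $z\in C$ we have $\dot h_z\le g(x,z)$, which is bounded above by (F2). So Lemma 3.1 applies with $D=C$. Let $P$, $y$, $L_z$ and the countable set $D_0$ be as in that lemma and its proof.

We may assume that $t_{n+1}\ge t_n+1$. For any integrable $\varphi$, the sum $\sum_n|\varphi(t_n+s)|$ is then locally integrable in $s$, so $\varphi(t_n+s)\to0$ for a.e. $s$. By Lemma 4.3(2), it follows that $g(x(t_n+s),0)\to0$ a.e.

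If $Pq=0$, then $\pm q\in N_C(0)$, so $\langle q,x\rangle$ is integrable. Apply the same observation to countably many such $q$, dense in the closed span of the range of $(I-P)x$. We obtain $(I-P)x(t_n+s)\rightharpoonup0$ a.e. Thus $x(t_n+s)\rightharpoonup y(s)$ a.e., and it remains to prove that $y(s)\in C$ a.e.

Fix $s$ at which all the functions $\langle y(\cdot),z\rangle$, $z\in D_0$, are continuous. This excludes only countably many points. For $\delta>0$, let $I_n=[t_n+s,t_n+s+\delta]$, and let $c_\delta$ be a weak cluster point of

$$c_{n,\delta}=\Big(\int_{I_n}\beta\Big)^{-1}\int_{I_n}\beta x.$$

For $z\in K$, inequality (2) and monotonicity of $f$ give $\beta f(z,x)\le-\dot h_z+g(x,z)$. By (F2), the integral of $\beta f(z,x)$ over $I_n$ is bounded above independently of $n$. Jensen's inequality and $(\mathcal P)$ yield $\limsup_nf(z,c_{n,\delta})\le0$. Hence $f(z,c_\delta)\le0$ for all $z\in K$, and $c_\delta\in C$ by (F1).

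In particular $c_\delta=Pc_\delta$ lies in the closed span of $D_0$, as does $y(s)$. For $z\in D_0$, (7) gives

$$\langle y(s),z\rangle-L_z\delta\le\langle c_\delta,z\rangle\le\langle y(s+\delta),z\rangle+L_z\delta .$$

So $c_\delta\rightharpoonup y(s)$ as $\delta\to0$. Since $C$ is weakly closed, $y(s)\in C$. □

**Theorem 4.5.** *Under the assumptions of Section 2.2, suppose that $(\mathcal P)$ holds and that $(\mathcal C_u)$ holds for one $u\in S$. Then every solution $x$ of* (2) *follows the operator $M$ of* (5)*. In particular, $\|x(t)-v\|$ converges for every $v\in S$, and* (10) *holds for some $\bar x\in S$.*

**Proof.** Property (i) of Definition 3.2 is Lemma 4.3(3). Let $(z,w)\in M$, and write $w=a+\nu$ with $a\in A^g(z)$ and $\nu\in N_C(z)$. Then $\dot h_z\le g(x,z)\le\langle a,z-x\rangle$, so

$$\dot h_z+\langle w,x-z\rangle\le\rho:=\langle\nu,x-z\rangle^+ .$$

By Lemma 4.4, every sequence $t_n\to+\infty$ has a subsequence with $\rho(t_n+s)\to0$ for a.e. $s$. Since $\rho$ is bounded, dominated convergence shows that $\rho\in\mathcal E$. Proposition 3.4(1) completes the proof. □

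### 4.3. Weak convergence

**Theorem 4.6.** *Under the assumptions of Section 2.2, suppose that $(\mathcal P)$ holds and that one point $u\in S$ satisfies $(\mathcal C_u)$ and $(\mathcal L_u)$. Then every solution of* (2) *converges weakly to a point of $S$.*

*Condition $(\mathcal L_u)$ holds in particular if $g$ is demipositive on $S_f$, or if every orbit of the limit flow converges strongly.*

**Proof.** **Step 1.** Let $P$ be the orthogonal projection onto the closed span of $C$. By Theorem 4.5, Lemma 4.4 and $(\mathcal L_u)$, Proposition 3.4(2) applies. Hence $Px(t)\rightharpoonup\bar x\in S$.

**Step 2.** Let $Pq=0$ and $\delta>0$. We claim that

$$\int_0^{+\infty}(1+\beta(t))\big(|\langle q,x(t)\rangle|-\delta\big)^+dt<+\infty. \tag{14}$$

We know from Lemma 4.3(2) that $\langle q,x\rangle$ is integrable. Since $\mu_q+\mu_{-q}$ is integrable on $\mathbb R_+$, it is at most $\delta$ at some time $t_1$. Inequality (13) with $b=\beta(t_1)$ then gives $|\langle q,x(t)\rangle|\le\delta+b\,e(t)$ for all $t$. Therefore $\beta(|\langle q,x\rangle|-\delta)^+\le b\,r$ a.e., and (14) follows.

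**Step 3.** Fix $z\in K$, and put $q=z-Pz$ and $\ell(t)=\langle x(t)-\bar x,z\rangle$. By Step 1,

$$\ell(t)=\langle q,x(t)\rangle+o(1).$$

By (2) and (F2), there is $N\ge0$ with $\dot h_z\le N(1+\beta)$. In view of (6), the function

$$t\mapsto\ell(t)-h_0(t)+N\int_0^t(1+\beta)\quad\text{is nondecreasing.} \tag{15}$$

Given $\delta>0$ and a large $t$, choose $t^-<t<t^+$ such that

$$\int_{t^-}^t(1+\beta)=\int_t^{t^+}(1+\beta)=\delta.$$

Note that $t^-\ge t-\delta$. If $|\langle q,x\rangle|>2\delta$ throughout one of these two intervals, that interval contributes at least $\delta^2$ to (14). This is impossible for large $t$. So there are $s^-\in[t^-,t]$ and $s^+\in[t,t^+]$ with $|\langle q,x(s^\pm)\rangle|\le2\delta$. Since $h_0$ converges, (15) yields

$$\ell(s^-)-N\delta-o(1)\le\ell(t)\le\ell(s^+)+N\delta+o(1).$$

Hence $\limsup|\ell(t)|\le(2+N)\delta$, and so $\ell(t)\to0$.

This holds for every $z\in K$, and the bounded curve $x(t)-\bar x$ lies in the span of $K$. We conclude that $x(t)\rightharpoonup\bar x$. □

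### 4.4. A necessary and sufficient condition

We first reduce almost periodic orbits of the limit flow to circular ones.

**Lemma 4.7.** *If the limit flow has a nonconstant almost periodic orbit, then it has a nonconstant orbit $\zeta(t)=c+a\cos\omega t+b\sin\omega t$ with $\omega>0$. Moreover, $\|\zeta(t)-u\|$ is constant and $-\dot\zeta(t)\in M\zeta(t)$ for every $t$.*

**Proof.** Let $z$ be the given orbit, and take $u=0$. The functions $\|z(s)\|$ and $\|z(s+s')-z(s)\|$ are nonincreasing and almost periodic in $s$, hence constant. So $\langle z(s),z(s+s')\rangle$ does not depend on $s$.

Choose $\omega>0$ at which $z$ has a nonzero Bohr–Fourier coefficient, and set

$$\zeta(t)=\lim_{R\to\infty}\frac1R\int_0^R(1+\cos\omega(s-t))\,z(s)\,ds=\lim_{R\to\infty}\frac1R\int_0^R(1+\cos\omega s)\,z(s+t)\,ds .$$

The first expression shows that $\zeta$ is nonconstant and has the stated form. The second shows that $\|\zeta\|$ is constant. Integration by parts shows that the same weighted mean of $\dot z$ equals $\dot\zeta(t)$.

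Let $(\xi,\eta)\in M$. Since $\langle\dot z,z\rangle=0$, monotonicity gives

$$\langle\dot z,\xi\rangle-\langle\eta,z\rangle+\langle\eta,\xi\rangle\ge0\quad\text{a.e.}$$

The weight is nonnegative and has mean one, so this inequality passes to $(\zeta,\dot\zeta)$. As $\langle\dot\zeta,\zeta\rangle=0$, it reads $\langle-\dot\zeta-\eta,\zeta-\xi\rangle\ge0$. By maximality, $-\dot\zeta\in M\zeta$. □

**Theorem 4.8.** *Under the assumptions of Section 2.2, suppose that $(\mathcal P)$ holds and that $(\mathcal C_u)$ holds for one $u\in S$. Suppose also that* (2) *has a solution on $[t_0,+\infty)$ with $x(t_0)=x_0$, for every $t_0\ge0$ and $x_0\in S_f$. Consider the statements:*

(a) *every solution of* (2)*, on any half-line, converges weakly;*

(b) *the limit flow has no nonconstant periodic orbit;*

(c) *condition $(\mathcal L_u)$ holds.*

*Then* (c) $\Rightarrow$ (a) $\Rightarrow$ (b)*. The three statements are equivalent if the orbits of the limit flow starting in $Z_u$ are relatively compact, in particular if $\dim H<+\infty$.*

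**Proof.** The implication (c) $\Rightarrow$ (a) is Theorem 4.6.

For (b) $\Rightarrow$ (c), consider a relatively compact orbit that does not converge. Its set of strong cluster points contains no fixed point, since the distance to a fixed point is nonincreasing. By a theorem of Dafermos and Slemrod [17], this set consists of almost periodic orbits. Lemma 4.7 then contradicts (b).

For (a) $\Rightarrow$ (b), suppose that (b) fails, and let $\zeta$ be given by Lemma 4.7, with $u=0$. For $j=0,1,2$, put

$$s_j=\frac{2\pi j}{3\omega},\qquad z_j=\zeta(s_j),\qquad w_j=-\dot\zeta(s_j),\qquad\lambda_j(t)=\tfrac13\big(1+\cos\omega(t-s_j)\big).$$

The $\lambda_j$ are nonnegative and sum to one. Direct computation gives

$$\tilde z(t):=\sum_j\lambda_j(t)z_j=\tfrac12(c+\zeta(t)),\qquad\sum_j\lambda_j(t)w_j=-\dot{\tilde z}(t).$$

Since $\|\zeta\|$ is constant, $c$ is orthogonal to $a$ and $b$. Hence $\langle\dot{\tilde z},\tilde z\rangle=0$.

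By (5), write $w_j=a_j+\nu_j$ with $a_j\in A^g(z_j)$ and $\nu_j\in N_C(z_j)$. We have

$$\langle a_j,z_j\rangle\ge-g(z_j,0)\ge0,\qquad\langle\nu_j,z_j\rangle\ge0,\qquad\langle w_j,z_j\rangle=0.$$

So $\langle a_j,z_j\rangle=\langle\nu_j,z_j\rangle=0$, and $\nu_j\in N_C(0)$.

Let $x$ solve (2) with $x(t_0)=\tilde z(t_0)\in C$. Taking $y=z_j$ in (2) gives

$$\langle\dot x,x-z_j\rangle\le\langle a_j,z_j-x\rangle=\langle\nu_j-w_j,x\rangle .$$

Multiply by $\lambda_j$ and add. Then apply (13) to $\nu_j/\varepsilon$ with $b=\beta(t)$. For every $\varepsilon>0$, we obtain

$$\frac d{dt}\,\tfrac12\|x-\tilde z\|^2\le\sum_j\langle\nu_j,x\rangle^+\le\varepsilon\sum_j\big(r+\mu_{\nu_j/\varepsilon}\big).$$

By Lemma 4.3(1),

$$\sup_{t\ge t_0}\tfrac12\|x(t)-\tilde z(t)\|^2\le3\varepsilon\|\tilde z(0)\|^2+\varepsilon\int_{t_0}^\infty\Big(3\mu_{2p}+\sum_j\mu_{\nu_j/\varepsilon}\Big).$$

Choose first $\varepsilon$ small and then $t_0$ large, so that $\|x-\tilde z\|$ stays below one third of the diameter of the periodic curve $\tilde z$. A weak limit of $x$ would lie within that distance of every point of $\tilde z$. This is impossible, so (a) fails. □

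## 5. Applications

### 5.1. A saddle function in the upper-level problem

Let $K=U\times V$, with $U\subset H_1$ and $V\subset H_2$ closed and convex. Let $L\colon U\times V\to\mathbb R$ be convex and lower semicontinuous in its first variable, and concave and upper semicontinuous in its second. Put

$$g((\xi,\lambda),(\xi',\lambda'))=L(\xi',\lambda)-L(\xi,\lambda').$$

The constraint set $S_f$ may couple the two variables. For the autonomous saddle flow, the role of strict convexity in one variable goes back to [3].

**Corollary 5.1.** *Under the assumptions of Section 2.2, suppose that $(\mathcal P)$ holds and that $(\mathcal C_u)$ holds for one $u\in S$. If bounded subsets of $S_f$ are relatively compact and each $L(\cdot,\lambda)$ is strictly convex, then every solution of* (2) *converges weakly to a point of $S$.*

**Proof.** The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (a) of Theorem 4.8 do not use solvability. So it suffices to show that a periodic orbit $z=(\xi,\lambda)$ of the limit flow is constant.

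Write $u=(\xi_u,\lambda_u)$. Since $\|z-u\|$ is constant, almost everywhere

$$0=\tfrac12\langle\dot z,z-u\rangle\le g\big(z,\tfrac12(z+u)\big)\le\tfrac12g(z,u)\le0 .$$

Equality in the middle forces $\xi=\xi_u$, by strict convexity. Testing the limit flow at points $(\xi_u,\lambda')\in C$ now shows that $\lambda$ is a subgradient trajectory of $-L(\xi_u,\cdot)$ on the slice $\{\lambda':(\xi_u,\lambda')\in C\}$. A periodic subgradient trajectory is constant. □

Theorem 4.6 also covers saddle functions without compactness.

**Example 5.2.** Let $K=H_1\times H_2$ and $L(\xi,\lambda)=\frac12\|\xi\|^2+\langle E\xi,\lambda\rangle$, with $E$ bounded and linear. Suppose that $S_f=V_1\times V_2$ is a product of closed subspaces, and let $E_0\colon V_1\to V_2$ be the compression of $E$. The limit flow is $\dot z+M_0z=0$, where

$$M_0(\xi,\lambda)=(\xi+E_0^*\lambda,\,-E_0\xi).$$

If $E_0\ne0$, then $g$ is not demipositive: every point $(0,\lambda)\in S_f$ lies in $Z_0$, but it lies in $S$ only if $E_0^*\lambda=0$.

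Along any orbit, $\frac d{dt}\frac12\|z\|^2=-\|\xi\|^2$. Since $\dot z$ is also an orbit, both $\xi$ and $\dot\xi$ are square integrable and Lipschitz, and hence tend to $0$. Thus $M_0e^{-tM_0}\to0$ strongly. It follows that $e^{-tM_0}\to0$ strongly on $\overline{\operatorname{ran}M_0}=(\ker M_0)^\perp$. Every orbit therefore converges strongly, and Theorem 4.6 applies under $(\mathcal P)$ and $(\mathcal C_u)$. □

### 5.2. Optimization in the lower-level problem

Let $K=H$ and $f(x,y)=\psi(y)-\psi(x)$, where $\psi$ is convex and continuous, vanishes on $C$, and satisfies $\psi\ge\frac12d(\cdot,C)^2$. Then $\mathcal G_f(u,q)\le\frac12\|q\|^2$ for $q\in N_C(u)$. So the condition

$$\int_0^{+\infty}\frac{dt}{\beta(t)}<+\infty$$

gives $(\mathcal C_u)$. It also gives $(\mathcal P)$, by the Cauchy–Schwarz inequality. Theorems 4.5 and 4.6 thus apply to every such locally integrable $\beta$, the latter under $(\mathcal L_u)$. None of these penalizations is admissible in [16, Theorem 4.11].

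Asking for $(\mathcal C_u)$ at one solution is strictly weaker than asking for it on $S$.

**Example 5.3.** On $\mathbb R^2$, take

$$\psi(x)=\tfrac12(x_2^+)^2+\tfrac14\big((|x_1|-1)^+\big)^4,\qquad g(x,y)=x_2-y_2.$$

Then $S=[-1,1]\times\{0\}$. At the origin, $(\mathcal C_u)$ means $\int_0^\infty\beta^{-1}<+\infty$. At the endpoints of $S$, it requires $\int_0^\infty\beta^{-1/3}<+\infty$. For $\beta(t)=(1+t)^2$, only the first condition holds, and Theorem 4.6 gives convergence. □

## 6. Conclusion and perspective

Weak convergence of (EDES) depends neither on smoothness of the penalization nor on boundedness of the lower-level operator. Under $(\mathcal P)$ and the Fitzpatrick condition at one solution, it is governed by the limit flow. When that flow has relatively compact orbits and the Cauchy problem is solvable, periodic orbits are the only obstruction.

The Fitzpatrick condition cannot simply be dropped from Theorem 4.6. Take $K=\mathbb R^2$, $g=0$, and $f(x,y)=\langle Jx,y-x\rangle$, where $J$ is the rotation by $\pi/2$. Then $S=\{0\}$ and $(\mathcal L_0)$ holds, but every trajectory has constant norm.

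Without compactness, a gap remains between conditions (b) and (c) of Theorem 4.8. In particular, we do not know whether weak convergence of the limit flow is sufficient for (EDES). Example 4.2 shows that it is not sufficient for (NDFMI).
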